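# Parabolic flow and the plateau of a restarted GMRES with small random errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider GMRES($s$) with a fixed restart $s$ for real systems $Lx=b$ of elliptic type with a given rough right-hand side. Five-point discretizations of convection–diffusion–reaction equations with mesh size of order $h$ are included. A Gaussian error of size between $\exp(-h^{-a})$ and $h^{10}$, where $a>0$ is small, is added to the residual at every restart. We prove that, with probability tending to one, the residuals follow the trajectory $u(t)=e^{-tL}b$ on bounded intervals on which $\|u(t)\|$ decreases uniformly in $h$. This takes of the order of $h^{-2}$ cycles. Suppose further that $s\ge2$ and that $0<\langle L^2u,u\rangle<\|Lu\|^2$ holds uniformly at the first local minimum of $\|u(t)\|$. Then the residuals stay near this point for $h^{-4}$ cycles, up to a power of the logarithm of the error size. The level of the plateau therefore does not depend on $s$. For symmetric, possibly indefinite matrices the corresponding results are also proved in exact arithmetic.

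KEY WORDS: restarted GMRES; convergence; plateau; parabolic flow

## 1. INTRODUCTION

Let
$$Lx=b \tag{1.1}$$
be a real system obtained from an elliptic boundary value problem on a mesh of size about $h$. One cycle of the method GMRES($s$) of Saad and Schultz [1] replaces the residual $r_k$ by the shortest vector $p(L)r_k$, where $p(0)=1$ and $\deg p\le s$.

Elman [2] proves convergence when the symmetric part of $L$ is positive definite. Zítko [3] weakens this to the condition that the system
$$\langle L^jz,z\rangle=0,\qquad j=1,\dots,s \tag{1.2}$$
has no solution on the unit sphere. The same system appears in Reference [4], and further sufficient conditions are given in Reference [5]. Zítko then turns to five-point discretizations of elliptic equations and looks for one restart suitable for all of them.

These conditions concern all right-hand sides at once. They do not say whether the residual of a given system will level off, or at what height. For general matrices no simple answer can be expected. Embree [6] shows that the outcome can depend sensitively on $b$ and $s$, and the first cycles can follow any decreasing curve [7]. For normal matrices the convergence factors of successive cycles do not decrease [8]. The limit $k\to\infty$ for a fixed symmetric matrix is studied by Akaike [9], Forsythe [10] and, recently, Colbrook, Stepaniants and Townsend [11].

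We ask what happens for given data and fixed $s$ as $h\to0$. The answer is expressed by
$$u(t)=e^{-tL}b,\qquad E(t)=\langle Lu(t),u(t)\rangle=-\tfrac12\tfrac{d}{dt}\|u(t)\|^2 \tag{1.3}$$
The comparison of iterations with time stepping [12] and with transient growth [13] is familiar. However, GMRES($s$) chooses its own polynomials, and we know of no earlier theorem identifying its residuals with $u(t)$ or giving the level of its plateau.

For rough $b$, and with a very small random error at each restart, we prove two statements.

- The residuals follow $u(t)$ on bounded intervals on which $E$ is uniformly positive (Theorem 2.1). Elman's condition is thus needed only along one trajectory.
- If $s\ge2$ and a sign condition holds at the first zero $t^*$ of $E$, the residuals stay near $u(t^*)$ for almost $h^{-4}$ cycles (Theorem 3.1).

The number of cycles needed to reach a tolerance then jumps from order $h^{-2}$ to at least almost $h^{-4}$ at the level $\|u(t^*)\|$. No fixed increase of the restart moves this level.

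In Section 4 we verify the assumptions for five-point schemes. We also give an M-matrix example in which every fixed restart $s\ge2$ is almost quadratically slower than Richardson's iteration. Section 5 removes the random errors for symmetric matrices. For non-symmetric matrices in exact arithmetic our result is only conditional.

We use the Euclidean norm and the following conventions.

- $|p|$ is the sum of the absolute values of the coefficients of a polynomial $p$, and $\lambda_+=\max(\lambda,0)$.
- $c,C$ are positive constants which may change from line to line. They may depend on $s$ and on the constants in the assumptions, but not on $h$, the cycle number or the error size.
- A quantity is *negligible* if it is $O(h^m)$ for every $m$.
- All statements are for sufficiently small $h$.

## 2. NEW DESCRIPTION OF THE RESIDUAL $r_k$

We consider a family of systems (1.1) of order $n$ with $\|b\|=1$. Put
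$$\varepsilon=h^2=1/\lambda_{\max}\big((L+L^{\mathrm T})/2\big),\qquad A=\varepsilon L=T+K$$
where $T$ is symmetric and $K$ is skew-symmetric. We assume the following throughout.

**(A1)** For a constant $c_0$ we have $S=T/\varepsilon+c_0I\ge I$, and $\|Kx\|\le C\varepsilon\|S^{1/2}x\|$ for all $x$.

**(A2)** $\|A^{\mathrm T}Kx\|\le Ch^{1/2}(\|Ax\|+\varepsilon\|x\|)$ for all $x$.

**(A3)** $n\le h^{-C}$, and each subinterval of $[0,1]$ of length $h^{1/10}$ contains at least $h^{-1/10}$ eigenvalues of $T$.

**(A4)** Let $W(\nu)$ be the squared norm of the part of $b$ belonging to the eigenvalues of $S$ that are at least $\nu$. For a fixed $\beta\in(0,1)$, we have $W(\nu)\le C\nu^{-\beta}$ for $\nu\ge1$, and $W(\nu)\ge c\nu^{-\beta}$ for $1\le\nu\le c/\varepsilon$.

Condition (A4) is what we mean by a rough right-hand side.

**Algorithm 2.1.** ***GMRES($s$) with errors of size $\sigma$***

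*put* $r_0=b$ *and* $t_0=0$;
**for** $k=0,1,\dots$ **do**
  *choose a real* $p_k$ *with* $p_k(0)=1$, $\deg p_k\le s$, *minimizing* $\|p_k(A)r_k\|$;
  $r_{k+1}:=p_k(A)r_k+\sigma\xi_k$;
  $\omega_k:=-p_k'(0)$; $\;t_{k+1}:=t_k+\varepsilon\omega_k$;
**end do**

The $\xi_k$ are independent centred Gaussian vectors with covariance $I/n$. We suppose that
$$\exp(-h^{-a})\le\sigma\le h^{10},\qquad\text{and put }\ \ell=\lceil\log(1/\sigma)\rceil \tag{2.1}$$
The constant $a>0$ is chosen last, so that each of the finitely many powers $\ell^C$ below is at most $h^{-(1-\beta)/100}$.

Write $e_k=\langle Ar_k,r_k\rangle$, $\delta_k=\|r_k-p_k(A)r_k\|$ and $P_{jk}=p_j\cdots p_{k-1}$. If $f(0)=0$ and $\deg f\le s$, then $f(A)r_k\perp p_k(A)r_k$. Hence
$$\|p_k(A)r_k\|^2=\|r_k\|^2-\delta_k^2,\qquad |\langle f(A)r_k,r_k\rangle|\le\delta_k\|f(A)r_k\| \tag{2.2}$$

Condition (A1) gives
$$\|K\|\le Ch,\qquad \|Kx\|^2\le C\varepsilon\big(\langle Ax,x\rangle+c_0\varepsilon\|x\|^2\big) \tag{2.3}$$
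Consequently $\|Ax\|$, $\|Tx\|$ and $\|A^{\mathrm T}x\|$ are comparable after $\varepsilon\|x\|$ is added to each.

Randomness is used only in the following lemma.

**Lemma 2.1.** *There is a constant $M$ such that, with probability at least $1-\exp(-h^{-c})$, we have $\|\xi_k\|\le2$ for all $k\le2h^{-4}$ and*
$$|p_j|\,|p_{j+1}|\cdots|p_{j+\ell-1}|\le M^\ell\qquad(1\le j\le h^{-4}) \tag{2.4}$$

*Proof*

Since $n\ge h^{-1/10}$, the first assertion is the usual chi-square estimate. It gives $\|r_k\|\le2$.

Fix $j$ and put $D=s\ell$. Let $\Pi$ project onto the orthogonal complement of the vectors $A^ir_{j-1}$ and $A^i\xi_m$, where $0\le i\le D+s$ and $j\le m<j+\ell$. This projector is independent of $\xi_{j-1}$, its kernel has dimension at most $C\ell^2$, and
$$\Pi r_{j+\ell}=\sigma\Pi P_{j,j+\ell}(A)\xi_{j-1}$$

Let $Q$ be a fixed real polynomial of degree at most $D$ with $\max_{[0,1]}|Q(\lambda)|=1$. By Markov's inequality, $|Q(\lambda)|\ge1/2$ on an interval of length $1/(4D^2)$. By Bernstein's lemma, $|Q(z)|\le C$ within distance $D^{-2}$ of $[0,1]$. Cauchy's formula then gives $\|Q(A)-Q(T)\|\le ChD^4\le1/4$ and $\|Q(A)\|\le C$.

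By (A3), $\Pi Q(A)$ has at least $h^{-1/10}/2$ singular values not smaller than $1/4$. Hence $\|\Pi Q(A)\xi_{j-1}\|\ge n^{-1/2}$, except with probability $\exp(-ch^{-1/10})$.

These polynomials have a $cn^{-1/2}$-net with at most $\exp(C\ell^2)$ elements. A union bound therefore gives the lower bound $n^{-1/2}/2$ for all $Q$ and all $j$ simultaneously. Thus
$$\max_{[0,1]}|P_{j,j+\ell}(\lambda)|\le4\sqrt n/\sigma\le C^\ell$$
Factorization into linear factors shows that $\log|p|\le\int_0^1\log|p(\lambda)|\,d\lambda+C$ when $\deg p\le s$. Adding these inequalities we obtain (2.4). ■

From now on we work on the event of Lemma 2.1.

We next separate the smooth part of the residual. By (2.3), for a large constant $c_1$ the field of values of $A$ lies in the sector $|\arg(z+(c_1-1)\varepsilon)|\le\pi/16$. Put
$$\Sigma=\{z:|\arg(z+c_1\varepsilon)|\le\pi/8\},\qquad\Sigma_\lambda=\Sigma\cap\{|z|\le\lambda\}$$
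On $\partial\Sigma$ we have $|z|\ge c\varepsilon$ and $\|(z-A)^{-1}\|\le C/|z|$. On $\Sigma$,
$$\operatorname{Re}z\ge c|z|-C\varepsilon,\qquad\operatorname{Re}z^2\ge c|z|^2-C\varepsilon^2 \tag{2.5}$$
From (A1) and Cauchy's formula, $\|L^ie^{-tL}\|\le Ct^{-i}$ for fixed $i\ge0$ and $0<t\le C$.

Let $\Gamma=\partial\Sigma\cap\{|z|\le h\}$. For an entire function $F$ define
$$[F]=\frac1{2\pi\mathbf i}\int_\Gamma F(z)(z-A)^{-1}b\,dz,\qquad u_k=[P_{0k}],\qquad v_k=r_k-u_k$$
Suppose that $F$ is negligible on the arc $\Sigma\cap\{|z|=h\}$. Let $\phi$ be a power of $z$, or $e^{-Jz}$ with $0\le J\le1/\varepsilon$. Then $\phi(A)[F]-[\phi F]$ is negligible, because it is the integral of an entire function and the path can be moved to that arc. Hence, up to a negligible term,
$$\|L^i[F]\|\le C\int_\Gamma|z/\varepsilon|^i\,|F(z)|\,\frac{|dz|}{|z|} \tag{2.6}$$
Moreover, $u(t)-[e^{-tz/\varepsilon}]$ is negligible for $ch^{1/4}\le t\le C$.

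**Lemma 2.2.** *Let $h^{1/4}/\varepsilon\le k\le h^{-4}$, $h^{1/100}\le\lambda\le1$, and $|p_j|\le1/h$ for $j<k$. Suppose that on $\Sigma_\lambda$*
$$|P_{0k}(z)|\le Ce^{-c\min(k,1/\varepsilon)|z|},\qquad|P_{jk}(z)|\le C\quad(0\le j\le k) \tag{2.7}$$
*Then $v_k=\Psi Av_k+O(h^5)$, where $\Psi$ commutes with $A$ and $\|\Psi\|\le C\ell^2/\lambda$.*

*Proof*

Put $J=\ell^2/\lambda$. Induction on $k$ gives
$$(z-A)^{-1}r_k=P_{0k}(z)(z-A)^{-1}b+\sigma\sum_{j<k}P_{j+1,k}(z)(z-A)^{-1}\xi_j-\sum_{j<k}P_{j+1,k}(z)\frac{p_j(z)-p_j(A)}{z-A}r_j$$
Multiply by $e^{-Jz}/2\pi\mathbf i$ and integrate over $\partial\Sigma\cap\{|z|\le\lambda\}$. Up to negligible terms, the left-hand side gives $e^{-JA}r_k$ and the first term on the right gives $e^{-JA}u_k$. The second term contributes at most $Ck\sigma\log(1/h)\le h^5$.

The last sum is a polynomial in $z$, bounded by $Ch^{-5}$ on $\Sigma_\lambda$. For this sum we move the path to the arc $|z|=\lambda$, where $|e^{-Jz}|\le Ce^{-c\ell^2}$ is negligible. Thus $e^{-JA}v_k=O(h^5)$, and we take $\Psi=\int_0^Je^{-\tau A}d\tau$. ■

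**Theorem 2.1.** *Let $s\ge1$ be fixed, and let (A1)–(A4) and (2.1) hold. Suppose that, for some $t^*\in[c,C]$ which may depend on $h$,*
$$E(t)\ge c\,(t^*-t)\qquad(0<t\le t^*) \tag{2.8}$$
*Then the following holds with probability at least $1-\exp(-h^{-c})$. There is a first index $k_1$ with $t_{k_1}\ge t^*-\varepsilon\ell^{12}$, and $1/2\le\omega_k\le C$ for $k\le k_1$. For every fixed $\bar t>0$,*
$$\|r_k-u(t_k)\|\le C_{\bar t}\,h\ell^5\qquad(k\le k_1,\ t_k\ge\bar t) \tag{2.9}$$

*Proof*

**Step 1. One cycle.** For a probability measure $\mu$ on $[0,1]$, let $\Phi(\mu)=\min\int\pi^2d\mu$, the minimum being over monic $\pi$ of degree $s$. Suppose that $\Phi(\mu)>0$. Let $\pi$ be the minimizer, put $\mu'=\pi^2\mu/\Phi(\mu)$, and let $\pi_1$ be a minimizer for $\mu'$. Orthogonality and the Schwarz inequality give
$$\Phi(\mu)=\int\pi\pi_1\,d\mu\le\big(\Phi(\mu)\Phi(\mu')\big)^{1/2}$$
Hence $\Phi(\mu')\ge\Phi(\mu)$. This is Forsythe's inequality [10].

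Call $r$ *regular*, with measure $\mu$, if $e=\langle Ar,r\rangle\ge\varepsilon^2$ and
$$\Big|\langle A^ir,A^jr\rangle-e\int\lambda^{i+j-1}d\mu\Big|\le\ell^{-2}e\qquad(1\le i+j\le4s+1)$$
Let $r_k$ be regular with measure $\mu_k$, and let $\Phi_k=\Phi(\mu_k)\ge\gamma$ for a constant $\gamma>0$. The measures with $\Phi\ge\gamma$ form a weakly compact set, and each has at least $s+1$ points of support. Their Hankel matrices $(\int\lambda^{i+j}d\mu)_{0}^{s}$ and $(\int\lambda^{i+j+1}d\mu)_{0}^{s-1}$ are therefore uniformly positive definite.

The normal equations for $p_k$ now give
$$p_k=\pi/\pi(0)+O(\ell^{-2}),\qquad e_{k+1}/e_k=\Phi_k/\pi(0)^2+O(\ell^{-2}) \tag{2.10}$$
with $c\le|\pi(0)|\le1$. The zeros of $\pi$ lie in $(0,1)$, so
$$|p_k|\le C,\qquad\omega_k\ge\tfrac12,\qquad\Phi_k\ge\frac{e_{k+1}}{2e_k|p_k|^2} \tag{2.11}$$
If $r_{k+1}$ is also regular, the moments of $\mu_{k+1}$ and $\mu_k'$ up to order $2s$ differ by $O(\ell^{-2})$. Thus
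$$\Phi_{k+1}\ge\Phi_k-C\ell^{-2} \tag{2.12}$$
The constants in this step and the next may depend on $\gamma$.

**Step 2. Regularity.** Let $r=u+v$, with $\|r\|\le2$ and $\langle Tu,u\rangle\ge0$. Let $w$ be the spectral measure of $T$ for the vector $v$. Add a point mass $\langle Tu,u\rangle$ at zero to the measure $\lambda_+w$, and write the result as $\tilde e\mu$, where $\mu$ is a probability measure. Suppose that
$$\|Tu\|^2+\varepsilon^2+\varepsilon\|v\|^2\le C\ell^{-6}\tilde e,\qquad|\langle Tu,v\rangle|\le C\ell^{-3}\tilde e \tag{2.13}$$
Since $-c_0\varepsilon\le T\le1$, we have $e=\tilde e(1+O(\ell^{-3}))$ and $\|Tv\|^2\le C\tilde e$. By (2.3), both $Ar$ and $A^{\mathrm T}r$ equal $Tv+O(\ell^{-3}\sqrt{\tilde e})$. Hence
$$\langle A^ir,A^jr\rangle=\langle T^{i+j}v,v\rangle+O(\ell^{-3}\tilde e)\qquad(i+j\ge2)$$
and $r$ is regular with measure $\mu$.

Assume that (2.11) holds before cycle $k$, and that $t_k\le t^*-\varepsilon\ell^{12}/2$. We verify (2.13) for $r_k$ in two cases.

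*Case $k\varepsilon<h^{1/4}$.* We take $u=0$. By (A4), there is a constant $q>1$ such that the spectral projector $\Pi$ of $S$ for $[\nu,q\nu)$ satisfies
$$\|\Pi b\|^2\ge c\nu^{-\beta}\qquad(1\le\nu\le c/\varepsilon) \tag{2.14}$$
Take $\nu=h^{-1/8}$. Since $\|\Pi A\|\le C\varepsilon\nu$, we have
$$\|\Pi(r_k-b)\|\le Ck\varepsilon\nu\le\tfrac12\|\Pi b\|$$
Thus $\tilde e\ge c\varepsilon\nu^{1-\beta}$, which gives (2.13).

*Case $k\varepsilon\ge h^{1/4}$.* We take $u=u_k$. In a fixed neighbourhood of zero, $\log p_j(z)=-\omega_jz+O(z^2)$. Also $t_k$ is comparable with $k\varepsilon$. By (2.5), condition (2.7) holds with a constant $\lambda$, and on $\Sigma_\lambda$
$$|P_{0k}(z)-e^{-t_kz/\varepsilon}|\le Ck|z|^2e^{-ck|z|}$$
Estimate (2.6) yields
$$\|L^i(u_k-u(t_k))\|\le C\varepsilon t_k^{-1-i}\qquad(i=0,1,2) \tag{2.15}$$
From (2.8) and (2.15),
$$\tilde e\ge\langle Tu_k,u_k\rangle\ge c\varepsilon(t^*-t_k),\qquad\|Tu_k\|^2+\varepsilon^2\le C\varepsilon^2t_k^{-2}\le C\ell^{-12}\tilde e$$
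Further, $\|Av_k\|\le C(\sqrt{\tilde e}+\varepsilon\|v_k\|)$. Lemma 2.2 therefore gives $\|v_k\|\le C\ell^2\sqrt{\tilde e}$, and (2.13) follows.

**Step 3. Induction.** For $r_0=b$, condition (A4) gives $\tilde e\le C\varepsilon^\beta$. Apply (2.14) with $\nu=cq^{-2i}/\varepsilon$, $i=0,\dots,s$. It shows that $\mu_0$ has mass at least $c$ in each of $s+1$ intervals separated by fixed distances. Hence $\Phi_0\ge\gamma_0$ for a constant $\gamma_0>0$.

Put $\gamma_1=1/(6M^2)$ and $\gamma=\min(\gamma_0,\gamma_1)/2$. Suppose that $r_j$ is regular with $\Phi_j\ge\gamma$ for all $j<k$, and that $t_k\le t^*-\varepsilon\ell^{12}/2$. Then $r_k$ is regular by Step 2.

If $k\le\ell$, Inequality (2.12) gives $\Phi_k\ge\gamma_0-C/\ell\ge\gamma$. If $k>\ell$, then (2.4), (2.11) and $e_k/e_{k-\ell}\ge c\varepsilon^2\ge3^{-\ell}$ give
$$\Phi_{k-\ell}\cdots\Phi_{k-1}\ge\gamma_1^\ell$$
One of these factors is at least $\gamma_1$, and (2.12) again gives $\Phi_k\ge\gamma$. Since $\varepsilon/2\le t_{k+1}-t_k\le C\varepsilon$, the induction reaches $k_1$.

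**Step 4. The size of $v_k$.** Let $t_k\ge\bar t/2$ and $k\le k_1$. Put $m_k=\|r_k\|^2-\|u_k\|^2$ and $y_k=\varepsilon(E(t_k)+\varepsilon)$. By Lemma 2.2,
$$|\langle u_k,v_k\rangle|\le\|A^{\mathrm T}u_k\|\,\|\Psi v_k\|+Ch^5\le C\varepsilon\ell^2\|v_k\|+Ch^5 \tag{2.16}$$
Together with Step 2 this gives $|m_k|\le C\ell^4e_k$.

Regularity and (2.2) give $\delta_k^2\ge e_k^2/\|Ar_k\|^2\ge e_k/2$. Moreover, $u_{k+1}=u_k-\varepsilon\omega_kLu_k+O(\varepsilon^2)$. Therefore
$$m_{k+1}\le m_k-c\ell^{-4}|m_k|+Cy_k$$
For $t_k\ge\bar t$, iterate this inequality over the preceding $\ell^6$ cycles. In these cycles $y_j\le C\ell^6y_k$, because $E'$ is bounded. We obtain $m_k\le C\ell^{10}y_k$.

Now use $\|v_k\|^2=m_k-2\langle u_k,v_k\rangle$, Inequality (2.16), and $\delta_k^2\le C\|Ar_k\|^2\le Ce_k\le C(y_k+\|v_k\|^2)$. The result is
$$\|v_k\|^2+\|Ar_k\|^2+\delta_k^2\le C\ell^{10}\varepsilon\big(E(t_k)+\varepsilon\big) \tag{2.17}$$
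Estimates (2.15) and (2.17) prove (2.9). ■

*Remark 1*

The theorem does not require $E(t^*)=0$. It applies to every bounded interval $(0,t^*]$ on which $E\ge c$, even if the symmetric part of $L$ is indefinite.

## 3. THE PLATEAU

Near a zero of $E$, the moments of $r_k$ can no longer be replaced by those of a positive measure. We use instead that the moment matrix $(\langle A^ir,A^jr\rangle)$, considered in Reference [3], is almost a Hankel matrix apart from one entry.

**Lemma 3.1.** *Put $G=\|Ar\|^2-\langle A^2r,r\rangle=2\langle Ar,Kr\rangle$. For real polynomials $f,g$ of bounded degree,*
$$\langle f(A)r,g(A)r\rangle=\langle(fg)(A)r,r\rangle+f'(0)g'(0)G+O\big(h^{1/2}|f||g|(\|Ar\|+\varepsilon\|r\|)^2\big) \tag{3.1}$$

*Proof*

It suffices to take $f=z^i$ and $g=z^j$. There is no error if $ij=0$ or $i=j=1$. Otherwise, $\|K\|\le Ch$ gives
$$\langle A^ir,A^jr\rangle=\langle A^{i+j-1}r,Ar\rangle+O(h\|Ar\|^2)$$
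The first term on the right equals $\langle A^{i+j}r,r\rangle+2\langle A^{i+j-2}r,A^{\mathrm T}Kr\rangle$. We now apply (A2). ■

Put $u^*=u(t^*)$, $N=\|Lu^*\|^2$ and $H=\langle L^2u^*,u^*\rangle$. Note that $E'(t^*)=-(N+H)$.

**Theorem 3.1.** *Let the assumptions of Theorem 2.1 hold with $s\ge2$. Suppose in addition that*
$$E(t^*)=0,\qquad H\ge c,\qquad\text{and either }N-H\ge c\text{ or }L=L^{\mathrm T} \tag{3.2}$$
*There is a constant $C_*$ such that, with probability at least $1-\exp(-h^{-c})$, for all $k_1\le k\le h^{-4}\ell^{-C_*}$,*
$$\|r_k-u^*\|\le\ell^C(h^2+kh^4)\le1/\ell,\qquad ch^2\le\delta_k\le2\ell^{12}h^2 \tag{3.3}$$

*Proof*

We prove by induction that
$$|t_j-t^*|+\sum_{i=0}^2\|L^i(u_j-u^*)\|\le\frac1\ell,\qquad\|v_j\|\le\varepsilon h^{-1/20},\qquad|\langle Tu_j,v_j\rangle|\le\varepsilon^2 \tag{3.4}$$
$$\delta_j\le2\ell^{12}\varepsilon \tag{3.5}$$
All exponents $C$ below are derived from these fixed bounds, so they do not grow during the induction. The constant $C_*$ is chosen after them.

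The first inequality in (3.4) and (A2) give $\|A^{\mathrm T}Tu_j\|\le Ch^{1/2}\varepsilon$. Hence, if Lemma 2.2 applies to $j$ with $\lambda=\ell^{-C}$, and if $\|Ar_j\|\le\ell^C\varepsilon$, then
$$\|v_j\|\le\ell^C\varepsilon,\qquad|\langle Tu_j,v_j\rangle|\le\ell^Ch^{1/2}\varepsilon^2 \tag{3.6}$$
By (2.15), (2.17) and (3.6), the bounds (3.4) hold for $j=k_1$, and $\delta_{k_1}\le\ell^{12}\varepsilon$. Suppose that (3.4) and (3.5) hold for $k_1\le j<k$.

**Step 1. The Krylov basis is not too ill-conditioned.** Let $r=r_j=u+v$ satisfy (3.4), and suppose that
$$|\langle A^2g(A)r,r\rangle|\le2\ell^{12}\varepsilon\|A^2g(A)r\|+h^{1/3}\varepsilon^2|g|\qquad(\deg g\le s-2) \tag{3.7}$$
For $j<k$ this follows from (2.2) and (3.5).

Let $\Pi_\alpha$ be the spectral projector of $T$ for $\lambda\le\alpha$, where $h^{1/4}\le\alpha\le1$. Write $\Pi=\Pi_{h^{1/4}}$. We have $\|TAu\|\le C\varepsilon^2$ and $\|TKu\|\le Ch^{1/2}\varepsilon$. With the bound on $v$ this gives
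$$\Pi Tr=Tu+O(\varepsilon h^{1/5}),\qquad Kr=Ku+O(\varepsilon h^{1/5}),\qquad\Pi Kr=Ku+O(\varepsilon h^{1/5})$$
Since $\langle A^2r,r\rangle=\|Tr\|^2-\|Kr\|^2$, Inequality (3.7) with $g=1$ shows that $\|Ar\|+\|A^{\mathrm T}r\|\le\ell^C\varepsilon$. It follows that
$$\|\Pi Ar\|^2=\varepsilon^2(N+o(1)),\qquad G=\varepsilon^2(N-H+o(1))$$
In the symmetric case $G=0$. Thus (3.2) gives
$$0\le G\le\|\Pi Ar\|^2,\qquad\|\Pi Ar\|\ge c\varepsilon \tag{3.8}$$

Put
$$H_\alpha=\varepsilon^{-2}\langle\Pi_\alpha Ar,A^{\mathrm T}r\rangle=\varepsilon^{-2}\big(\|\Pi_\alpha Tr\|^2-\|\Pi_\alpha Kr\|^2\big)$$
The same estimates give $H_\alpha\ge H-o(1)$. Using also $\|\Pi_\alpha Tv\|\le\alpha\|v\|$, we obtain
$$c\le H_\alpha\le\ell^C,\qquad H_\alpha\le C\ \text{ if }\alpha\le h^{1/10} \tag{3.9}$$
Since $\|A^2r\|\le C\varepsilon\sqrt{H_1}$, Relation (2.2) with $f=z^2$ gives $\delta_j\ge c\varepsilon$.

Let $g$ have bounded degree. Replacing $g(A)$ by $g(T)$ and splitting the spectrum at $h^{1/4}$, respectively at $\alpha$, we obtain
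$$|g(0)|\,\|\Pi Ar\|\le\|Ag(A)r\|+\ell^Ch^{1/4}\varepsilon|g| \tag{3.10}$$
$$\|Ag(A)r-g(0)\Pi_\alpha Ar\|\le R:=\alpha^{-1}\|A^2g(A)r\|+\ell^C\alpha\varepsilon|g| \tag{3.11}$$
Taking the inner product with $A^{\mathrm T}r$ gives
$$\langle A^2g(A)r,r\rangle=\varepsilon^2g(0)H_\alpha+O(\ell^C\varepsilon R) \tag{3.12}$$

Now let $\deg g\le s-1$, $|g|\le1$ and $\|Ag(A)r\|\le\theta\varepsilon$, where $h^{1/4}\le\theta\le1$. Write $g=g(0)+zg_1$. By (3.10), $|g(0)|\le\ell^C\theta$, and hence $\|A^2g_1(A)r\|\le\ell^C\theta\varepsilon$.

Take $\alpha=\sqrt\theta$. Relations (3.7), (3.9) and (3.12) give $|g_1(0)|\le\ell^C\sqrt\theta$. Then (3.11) gives $\|Ag_1(A)r\|\le\ell^C\sqrt\theta\,\varepsilon$. We repeat the argument with $g_1$. After at most $s$ repetitions, $|g|\le\ell^C\theta^{1/2^s}$. Consequently
$$\|f(A)r\|\ge\ell^{-C}\varepsilon|f|\qquad(f(0)=0,\ \deg f\le s) \tag{3.13}$$
For $k_1\le j<k$, Relations (3.5), (3.13) and (2.2) now give
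$$|p_j|\le\ell^C,\qquad|e_j|\le\ell^C\varepsilon^2 \tag{3.14}$$

**Step 2. Two successive cycles.** Let $k_1\le j<k$ and $|p_{j+1}|\le\ell^C$. Write
$$1-p_jp_{j+1}=\Omega_jz+z^2g_j(z),\qquad\Omega_j=\omega_j+\omega_{j+1},\qquad\Delta_j=(1-p_jp_{j+1})(A)r_j$$
By orthogonality, $\langle p_j(A)r_j,p_{j+1}(A)r_j\rangle=\|p_j(A)r_j\|^2$. We expand $\|\Delta_j\|^2$ and apply (3.1) and (2.2), obtaining
$$\delta_{j+1}^2=\delta_j^2-\|\Delta_j\|^2+2\omega_j\omega_{j+1}G+O(\ell^Ch^{1/2}\varepsilon^2) \tag{3.15}$$
By (3.8) and (3.10),
$$2\omega_j\omega_{j+1}G\le\tfrac12\Omega_j^2\|\Pi Ar_j\|^2\le\tfrac34\|\Delta_j\|^2+\ell^Ch^{1/2}\varepsilon^2$$
Therefore
$$\delta_{j+1}^2\le\delta_j^2-\tfrac14\|\Delta_j\|^2+h^{1/3}\varepsilon^2 \tag{3.16}$$

Suppose that $\|\Delta_j\|\le\theta\varepsilon$, where $h^{1/4}\le\theta\le1$. Then (3.10) gives $|\Omega_j|\le\ell^C\theta$, so $\|A^2g_j(A)r_j\|\le\ell^C\theta\varepsilon$. By (2.2),
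$$\delta_j^2+\delta_{j+1}^2=2\langle\Delta_j,r_j\rangle-\|\Delta_j\|^2+O(\ell^C\sigma)$$
Using (3.12) and (3.14), we conclude that
$$\varepsilon^{-2}(\delta_j^2+\delta_{j+1}^2)=2g_j(0)H_\alpha+O\big(\ell^C(\theta/\alpha+\alpha)\big) \tag{3.17}$$

**Step 3. The products near zero.** Choose $\theta=\ell^{-C}$ with $C$ large, and $\alpha=\sqrt\theta$. Since $\delta_j\ge c\varepsilon$, Relations (3.9) and (3.17) give $g_j(0)\ge\ell^{-C}$ whenever $\|\Delta_j\|\le\theta\varepsilon$. By (3.5) and (3.16), among $m$ consecutive indices in $[k_1,k-2]$ at most $\ell^C(1+mh^{1/3})$ have $\|\Delta_j\|>\theta\varepsilon$. For these indices $|g_j(0)|\le\ell^C$.

For $k_1\le i<j\le k$ and $|z|\le\ell^{-C}$, write
$$\log P_{ij}(z)=-(t_j-t_i)z/\varepsilon-\tau_{ij}z^2+O\big(\ell^C(j-i)|z|^3\big)$$
The coefficient of $z^2$ in $-\log(p_mp_{m+1})$ is $g_m(0)+\Omega_m^2/2$. Summing over $i\le m\le j-2$ gives
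$$\ell^{-C}(j-i)-\ell^C\le\tau_{ij}\le\ell^C(j-i)$$
Put $F_{ij}(z)=P_{ij}(z)e^{(t_j-t_i)z/\varepsilon}$. By (2.5) and $k\varepsilon^2\le\ell^{-C_*}$, there is $\lambda_1=\ell^{-C}$ such that on $\Sigma_{\lambda_1}$
$$|F_{ij}(z)|\le C\exp\big(-\ell^{-C}(j-i)|z|^2\big),\qquad|F_{ij}(z)-1|\le\ell^C(j-i)|z|^2 \tag{3.18}$$
All the differences $|t_j-t_i|$ are at most $3/\ell$. Thus $P_{0j}=P_{0k_1}P_{k_1j}$ satisfies the first inequality of (2.7) on $\Sigma_{\lambda_1}$.

**Step 4. Proof of (3.4) for $j=k$.** Put $E_j=\langle Lu_j,u_j\rangle$, and let $k_1\le i<j\le k$. For $|t|\le3/\ell$ consider $x(t)=[e^{-tz/\varepsilon}P_{0i}]$. By (2.6), for $m=0,1,2$,
$$\|L^m(x(t)-u^*)\|\le C/\ell,\qquad\|L^m(u_j-x(t_j-t_i))\|\le\ell^C\varepsilon^2(j-i)$$
where the second estimate uses (3.18). Since $x'+Lx$ is negligible, the derivative of $\langle Lx,x\rangle$ is $-(N+H)+o(1)$. Hence
$$E_j-E_i=-\rho_{ij}(t_j-t_i)+O\big(\ell^C\varepsilon^2(j-i)\big),\qquad c\le\rho_{ij}\le C \tag{3.19}$$
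Combining (2.5), (3.18) and (3.19), we find on $\Sigma_{\lambda_1}$
$$\log|P_{ij}(z)|\le C+C(E_j-E_i)_+\frac{|z|}\varepsilon+(j-i)\big(\ell^C\varepsilon|z|-\ell^{-C}|z|^2\big)$$
The last term is at most $\ell^Ck\varepsilon^2\le1$. The products $P_{ik_1}$ with $i<k_1$ are bounded by the proof of Theorem 2.1. Thus (2.7) holds for the index $j$ with every $\lambda$ satisfying
$$\lambda\le\lambda_1,\qquad\lambda\max_{k_1\le i\le j}(E_j-E_i)\le\varepsilon \tag{3.20}$$

We now bound $E_j$ by means of the identity
$$\varepsilon E_j=e_j-2\langle Tu_j,v_j\rangle-\langle Tv_j,v_j\rangle$$
For $j<k$, Relations (3.4), (3.14) and $T\ge-c_0\varepsilon$ give $E_j\le\ell^C\varepsilon$. For the lower bound, let $j$ be an index at which $E_j$ is smallest on $[k_1,k-1]$. For this index (3.20) permits $\lambda=\lambda_1$. Hence (3.6) holds, and the identity gives $E_j\ge-\ell^C\varepsilon$.

By (3.19), $|E_k-E_{k-1}|\le\ell^C\varepsilon$. We have proved that $|E_j|\le\ell^C\varepsilon$ for all $k_1\le j\le k$. Relation (3.19) with $i=k_1$ now gives
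$$|t_k-t^*|\le\ell^C(\varepsilon+k\varepsilon^2)$$
By (2.6), (2.15) and (3.18), the same bound holds for $\|L^m(u_k-u^*)\|$, $m\le2$.

Finally, (3.20) holds for $j=k$ with $\lambda=\ell^{-C}$, and $\|Ar_k\|\le\ell^C\varepsilon$ by (3.14). Thus (3.6) applies to $k$. This proves (3.4) for $j=k$, and also the first assertion of (3.3).

**Step 5. Proof of (3.5) for $j=k$.** We must first bound $p_k$. Put $r=r_{k-1}$, $r'=p_{k-1}(A)r$ and $f=z^2g$, where $\deg g\le s-2$. Since $\langle f(A)r,r'\rangle=0$, Lemma 3.1 gives
$$\langle f(A)r',r'\rangle=\langle f(A)r',r'-r\rangle+O(\ell^Ch^{1/2}\varepsilon^2|g|)$$
As $\|r'-r\|=\delta_{k-1}$, the vector $r_k$ satisfies (3.7), and hence (3.13). A similar transfer of orthogonality, to $A^{\mathrm T}$, is used in Reference [14].

Expanding $\langle Ar',r'\rangle$ shows that $|e_k|\le\ell^C\varepsilon^2$. For $f=1-p_k$ we therefore have
$$\ell^{-C}\varepsilon^2|f|^2\le\|f(A)r_k\|^2=\langle f(A)r_k,r_k\rangle\le\ell^C\varepsilon^2|f|$$
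So $|p_k|\le\ell^C$, and (3.16) holds also for $j=k-1$.

If $k-k_1\le h^{-1/3}$, then (3.16) gives $\delta_k^2\le(\ell^{24}+1)\varepsilon^2$.

Otherwise, sum (3.16) over the preceding $\lfloor h^{-1/3}\rfloor$ indices. Among them there is a block of $2\ell$ consecutive indices on which $\|\Delta_j\|\le\ell^Ch^{1/6}\varepsilon$. By (2.4), this block contains an index $j$ with $|p_j||p_{j+1}|\le M^2$, so that $|g_j(0)|\le M^2$. Relations (3.9) and (3.17) with $\alpha=h^{1/10}$ give $\delta_j^2\le C\varepsilon^2$. Then (3.16) gives $\delta_k^2\le(C+1)\varepsilon^2$.

In both cases (3.5) holds, and the induction is complete. ■

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $k(\tau)$ be the first $k$ with $\|r_k\|\le\tau$, or infinity if there is none. Fix $\eta>0$. With probability at least $1-\exp(-h^{-c})$,*

(i) *$c_\eta h^{-2}\le k(\tau)\le Ch^{-2}$ if $\|u^*\|+\eta\le\tau\le1-\eta$;*

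(ii) *$k(\tau)>h^{-4}\ell^{-C_*}$ if $\tau\le\|u^*\|-\eta$.*

*Proof*

The norms $\|r_k\|$ increase by at most $2\sigma$ per cycle. Splitting $b$ at the eigenvalue $\nu$ of $S$ and using (A4) gives $\|u(t)-b\|\le C(t\nu+\nu^{-\beta/2})$. Hence $\|u(\bar t)\|\ge1-\eta/2$ for some fixed $\bar t>0$. The assertions now follow from (2.9) and (3.3). ■

*Remark 2*

By (2.2) and (3.3), each cycle on the plateau reduces $\|r_k\|^2$ by an amount between $ch^4$ and $C\ell^{24}h^4$. The exponent 4 in the rate of decrease is therefore exact.

## 4. DISCUSSION OF THE CONDITIONS

Consider the Dirichlet problem
$$-\partial_1(a_1\partial_1x)-\partial_2(a_2\partial_2x)+w_1\partial_1x+w_2\partial_2x+a_0x=f\ \text{ in }(0,1)^2,\qquad x=0\ \text{ on the boundary} \tag{4.1}$$
The coefficients are smooth on the closed square, and $a_1,a_2>0$. For smooth coefficients this includes the equations discussed in Reference [3].

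On a uniform grid of size $\bar h$ we use the discrete $L^2$ norm and the matrix
$$L=L_0+w_1D_1^0+w_2D_2^0+a_0,\qquad L_0=-D_1^-a_1D_1^+-D_2^-a_2D_2^+$$
Here $D^+$, $D^-$ and $D^0$ are forward, backward and centred differences.

**Theorem 4.1.** *These matrices satisfy (A1)–(A3), and $h$ is comparable with $\bar h$. If $f$ is Lipschitz and does not vanish identically on the boundary, its normalized grid restriction satisfies (A4) with $\beta=1/2$.*

*Proof*

The symmetric part of $L$ is $L_0+O(1)$, and its skew-symmetric part is $\frac12\sum_i(w_iD_i^0+D_i^0w_i)$. This gives (A1) and the comparison of $h$ with $\bar h$.

Summation by parts shows that the inner product of the two terms of $L_0x$ is at least $c\|D_1^+D_2^+x\|^2-C\|S^{1/2}x\|^2$. Hence all second differences of $x$ are bounded in norm by $C(\|Lx\|+\|x\|)$.

Let $y=Kx/\varepsilon$. Its first differences between interior points have the same bound. By the discrete trace inequality, the differences across the boundary cost an additional factor $Ch^{-1/2}$. Thus
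$$\|A^{\mathrm T}y\|\le Ch\|S^{1/2}y\|\le Ch^{1/2}(\|Lx\|+\|x\|)$$
which is (A2).

Put $\Lambda=4\varepsilon\bar h^{-2}\max(a_1+a_2)$. Gershgorin's theorem gives $\Lambda\ge1-Ch$. Within distance $Ch^{1/4}$ of a maximum point of $a_1+a_2$, choose $ch^{-1/2}$ separated squares of side $h^{1/2}$. On each square, multiply the grid function $(j_1,j_2)\mapsto e^{\mathbf i\vartheta(j_1+j_2)}$ by a tent function. On the span of these vectors,
$$\|(T-\Lambda\sin^2(\vartheta/2))x\|\le Ch^{1/4}\|x\|$$
Taking $\vartheta=\pi$ shows that $\Lambda=1+O(h^{1/4})$. Varying $\vartheta$ gives (A3).

Finally, let $w$ be the spectral measure of $S$ for $b$, and put
$$Z(t)=\min_g\big(\|b-g\|^2+t\|S^{1/2}g\|^2\big)=\int\frac{t\nu}{1+t\nu}\,dw(\nu)$$
For $\varepsilon\le t\le1$, cutting $b$ off in a boundary strip of width comparable with $\sqrt t$ gives $Z(t)\le C\sqrt t$. Poincaré's inequality in this strip gives $Z(t)\ge c\sqrt t$. Hence $W(\nu)\le2Z(1/\nu)\le C\nu^{-1/2}$. This in turn gives $Z(t)\le Ct\sqrt\nu+W(\nu)$. Taking $t=c/\nu$ with $c$ small, we obtain the lower bound in (A4). ■

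We give two examples satisfying (2.8) and (3.2).

The first is the operator $-\Delta-\kappa^2$ with $f=1$, where $\kappa^2>2\pi^2$ is not a Dirichlet eigenvalue. The vector $b$ has a component of size at least $c$ along an eigenvector whose eigenvalue is at most $-c$. Hence $E'(t)=-2\|Lu(t)\|^2\le-c$ and $E(t)\le1/t-c$. By (2.14), $E(t)>0$ on a fixed initial interval. Both conditions therefore hold, and for every fixed $s\ge2$ the plateau lies at the level $\min_{t\ge0}\|e^{-tL}b\|$.

The second is the operator
$$-\Delta+10\,\partial_1-25 \tag{4.2}$$
On fine grids $L$ is a non-singular M-matrix. A diagonal similarity with bounded condition number makes it symmetric, and its smallest eigenvalue tends to $2\pi^2$. Thus $\|(I-A)^k\|\le Ce^{-ckh^2}$. Richardson's iteration reaches every fixed tolerance in $O(h^{-2})$ steps.

For a function $x$, denote by $E_x$, $N_x$ and $H_x$ the quantities $\langle Lx,x\rangle$, $\|Lx\|^2$ and $\langle L^2x,x\rangle$ formed with the operator (4.2). For non-zero smooth $x$ with compact support in the open square,
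$$H_x=\|(\Delta+25)x\|^2-100\|\partial_1x\|^2,\qquad N_x-H_x=200\|\partial_1x\|^2>0$$
Since $25>2\pi^2$, there is such a function with $E_x<0$. Add a bump supported in a small disc outside its support, with the amplitude chosen so that $E_x=0$. As the disc shrinks, $\|\nabla x\|$ stays bounded and $\|\Delta x\|\to\infty$. We may therefore fix the disc so that $H_x>0$.

Now increase the amplitude slightly, so that $E_x$ is a small positive number $\eta$. The grid restrictions of $x$ satisfy $\|L^ix\|\le C$ for $i\le3$. Along $e^{-tL}x$, the two inequalities in (3.2) therefore persist on a fixed interval. On this interval $E$ decreases at a uniform rate and vanishes at a time comparable with $\eta$.

Take $f=x+\rho$, with a small constant $\rho>0$. This lowers $E(t)$ by at most $C\rho$. For $t\ge c\eta$ it changes each of the three quantities by $O_\eta(\rho)$. Thus (A4), (2.8) and (3.2) hold.

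For this one right-hand side and every fixed $s\ge2$, Algorithm 2.1 needs more than $h^{-4}\ell^{-C_*}$ cycles to reach a certain fixed tolerance, with probability tending to one.

## 5. OBSERVATIONS AND REMARKS

For symmetric matrices the random errors can be omitted.

**Theorem 5.1.** *Let $L$ be symmetric. Then the conclusions of Theorems 2.1 and 3.1 and of Corollary 3.1 hold, under their remaining assumptions, for $\sigma=0$ and $\ell=\lceil10\log(1/h)\rceil$. Condition (A3) is not needed.*

*Proof*

Inequality (2.4) was used only twice. In Step 5 of Theorem 3.1 it is now unnecessary. Indeed, (3.15) is exact with $G=0$, so $\delta_{j+1}\le\delta_j$.

It remains to replace (2.4) in Step 3 of Theorem 2.1. Put $\gamma=\gamma_0/2$, and suppose that $\Phi_j\ge\gamma$ for $j<k$. By (2.12), $\Phi_k\ge\gamma/2$, so (2.10) also holds at $k$. If $\zeta_j$ is the leading coefficient of $p_j$, then
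$$\hat\Phi_j:=\frac{e_{j+1}}{\zeta_j^2e_j}=\Phi_j+O(\ell^{-2})\qquad(j\le k)$$
Orthogonality gives $d:=\langle Ar_{j+2},r_j\rangle=(\zeta_{j+1}/\zeta_j)e_{j+1}$, and $|d|$ is comparable with $e_j$. Put $y=r_{j+2}-(d/e_j)r_j=g(A)r_j$, where $|g|\le C$. Then
$$\hat\Phi_{j+1}/\hat\Phi_j=1+e_j\langle Ay,y\rangle/d^2$$

If $j\varepsilon<h^{1/4}$, let $x$ be the part of $r_j$ belonging to the eigenvalues of $S$ below $qh^{-1/8}$. Otherwise let $x$ be the part belonging to the eigenvalues of $A$ below $h$. In the latter case $x$ satisfies (2.15) in place of $u_j$, by the spectral theorem.

The estimates in Step 2 of Theorem 2.1 show that $0<\langle Ax,x\rangle\le e_j$. They also show that $\eta_j=\|Ax\|^2/\langle Ax,x\rangle$ is at most $C\varepsilon h^{-1/4}$ in the first case, and at most $C\varepsilon t_j^{-2}(t^*-t_j)^{-1}$ in the second. Hence $\sum_j(\eta_j^2+\varepsilon\eta_j)=o(1)$.

The omitted eigenvalues are positive, so
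$$\langle Ay,y\rangle\ge g(0)^2\langle Ax,x\rangle-C(|g(0)|+\varepsilon)\|Ax\|^2\ge-C(\eta_j^2+\varepsilon\eta_j)e_j$$
Thus $\hat\Phi_k\ge(1-o(1))\hat\Phi_0$, and $\Phi_k\ge\gamma$. ■

*Remark 1*

For non-symmetric $L$ and $\sigma=0$, the proofs apply to every run that satisfies (2.4) with $\ell=\lceil10\log(1/h)\rceil$ and a fixed $M$. This can be checked from the computed polynomials. We do not know whether it always holds.

*Remark 2*

Some roughness assumption is necessary, since in exact arithmetic a combination of $s$ eigenvectors is removed in one cycle. We have not treated the plateau for $s=1$ or when (3.2) fails. Restarts growing with $1/h$ and incomplete LU preconditioning are also not covered.
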